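# Penalized cluster analysis of family data: a threshold at four children

Claude

*Autonomous unpublished manuscript*

**Abstract**

Penalized cluster analysis adds a kinship term to the K-means criterion, seeking a compromise between ignoring families and keeping them intact. We determine when it finds one in large samples. The answer depends on the kinship density of a family, the largest average row sum of a principal submatrix of its kinship matrix. If this density is bounded, a range of tuning parameters gives a compromise. If it is unbounded, none does: apart from a vanishing fraction of subjects, the output is ordinary K-means, possibly with fewer clusters. For pedigrees without loops we locate the boundary. With at most three children per person, every eigenvalue of the kinship matrix is at most 78, whatever the size of the pedigree, and we characterize the best constant. With four children the density can grow logarithmically, and with five or more polynomially. A rescaling restores the compromise for all family structures.

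Keywords: Consistency; Design effect; Kinship; K-means; Pedigree.

## 1 Introduction

K-means assigns each subject to a cluster according to that subject's own measurements, and its large-sample behavior is well understood (Pollard, 1981). In a family study, the measurements of relatives are informative too. Fang and Wang (2011) therefore added a kinship penalty to the dissimilarity between subjects, so that relatives are encouraged, but not required, to share a cluster.

Their theory concerns the selection of the tuning parameter. It leaves open a prior question: for which populations of families does *any* tuning parameter have the intended effect? We answer this with a necessary and sufficient condition, and then determine which limits on the number of children guarantee it.

Two lines of work are closest to ours. The first concerns kernel K-means. The penalized criterion has the form used for side information by Kulis *et al.* (2009). Consistency results for a fixed kernel and independent subjects (Paul *et al.*, 2020) do not cover it, because the kinship matrix is sparse and its weight must grow with the sample. Breiman (1996) showed that the Gini criterion isolates the most frequent class. Marin *et al.* (2019) extended this to a continuous approximation of kernel K-means with small bandwidth. The same mechanism drives our negative result, which however concerns the exact sample criterion and holds for all tuning parameters simultaneously.

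The second line concerns the effective size of dependent samples. Design effects and kinship eigenvalues have been computed for particular family structures (Yang *et al.*, 2011; Blangero *et al.*, 2013). For Markov chains on Galton–Watson and other balanced trees, Rohe (2019) found a threshold for the design effect of the sample mean, with rates up to logarithmic factors. That threshold goes back to Kesten and Stigum (1966), and for a parent–child correlation of 1/2 it suggests the number four. A pedigree, however, branches upward and through marriages as well as downward, and clustering searches over all of its subsets. We obtain the worst case over all loop-free pedigrees and all subsets, with no logarithmic loss, and the sharp eigenvalue bound below the threshold.

Section 2 defines the criterion and the kinship density. Section 3 gives the large-sample dichotomy, and Section 4 the bounds for pedigrees. Section 5 applies them to study designs. Section 6 discusses limitations, and the proofs are in the Appendix.

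## 2 Penalized K-means and kinship density

Consider $n$ families of sizes $n_1,\dots,n_n$, with $N$ subjects in total. Subject $a$ has phenotype $\mathbf y_a\in\mathbb R^p$, and $Y_i=(\mathbf y_{i1},\dots,\mathbf y_{in_i})$ collects the phenotypes of family $i$. The matrix $F$ is block diagonal, with one block $F_i$ for each family. Fang and Wang (2011) use two versions:

- In the *kinship* version, $F_{aa'}$ is twice the probability that random alleles from $a$ and $a'$ are identical by descent.
- In the *family index* version, all entries of $F_i$ equal one.

Their dissimilarity is $D_\lambda(a,a')=\|\mathbf y_a-\mathbf y_{a'}\|^2+\lambda(1-F_{aa'})$.

**Definition 1** *(Kinship density)* For a nonempty set $S$ of subjects, let
$$\kappa(S)=\frac1{|S|}\sum_{a,a'\in S}F_{aa'}.$$
The kinship density $\rho_i$ of family $i$ is the maximum of $\kappa(S)$ over the nonempty subsets of that family.

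For any $S$, $\kappa(S)$ is a weighted average of the values of $\kappa$ on the intersections of $S$ with the families. Hence $\kappa(S)\le\max_i\rho_i$.

Fix $K\ge2$, and let $\mathcal C=(C_1,\dots,C_K)$ be a partition into nonempty clusters with means $\bar{\mathbf y}_k$. K-means with dissimilarity $D_\lambda$ minimizes $\sum_k(2|C_k|)^{-1}\sum_{a,a'\in C_k}D_\lambda(a,a')$. With $t=\lambda/(2N)$, this equals $NL_t(\mathcal C)+\lambda N/2$, where
$$L_t(\mathcal C)=V(\mathcal C)-t\sum_{k=1}^K\kappa(C_k),\qquad V(\mathcal C)=\frac1N\sum_{k=1}^K\sum_{a\in C_k}\|\mathbf y_a-\bar{\mathbf y}_k\|^2. \tag{1}$$
This is the criterion behind the data analysis of Fang and Wang, who run K-means after appending $(\lambda/2)^{1/2}$ times a family indicator to each phenotype.

*Remark 1:* Their displayed objective $W$ omits the weights $1/|C_k|$, and is a different criterion. Under Assumption 1 below,
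$$W/N^2=O(1)+\frac\lambda2\Big\{\sum_k(|C_k|/N)^2-O(1/N)\Big\}$$
uniformly over partitions, and kinship enters only through the last term. For bounded $\lambda$ that term vanishes in the limit. For $\lambda\to\infty$, all cluster proportions of a minimizer tend to $1/K$, whatever the data. We therefore study (1).

## 3 Large-sample behavior

**Assumption 1** The triples $(n_i,F_i,Y_i)$ are independent and identically distributed, with $En_1^2<\infty$ and $E\sum_j\|\mathbf y_{1j}\|^2<\infty$. The matrix $F_1$ is symmetric with entries in $[0,1]$, and with positive probability it has a positive off-diagonal entry.

**Assumption 2** Given $(n_1,F_1)$, $Y_1$ has an everywhere positive density on $\mathbb R^{pn_1}$.

Let $g(A)=E\sum_jI\{\mathbf y_{1j}\in A\}/En_1$ be the distribution of a random subject. For $\mu=(\mu_1,\dots,\mu_l)$ put $R(\mu)=\int\min_k\|\mathbf y-\mu_k\|^2\,dg$, and let $R_l$ be its infimum over $l$ centers. Since $g$ has a finite second moment and infinite support, the infimum is attained and $R_1>R_2>\cdots$ (Graf and Luschgy, 2000, Section 4). An *$l$-means rule* assigns each subject to the nearest of $l$ optimal centers.

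**Definition 2** *(Rules and compromise)* A rule is a measurable, almost surely continuous map from $(F_1,Y_1)$ to labels $(z_1,\dots,z_{n_1})\in\{1,\dots,K\}^{n_1}$. Partitions converge to a rule if the fraction of subjects on which they disagree with it tends to zero. A rule is a compromise if

1. each of the $K$ labels is used with positive probability;
2. two related subjects are separated with positive probability; and
3. there is no measurable $\psi$ such that, almost surely, $z_j=\psi(\mathbf y_{1j})$ for all $j$.

The empirical distribution of the families converges weakly with probability one (Varadarajan, 1958). The continuity requirement therefore makes a limiting rule unique up to null sets.

### 3.1 Unbounded kinship density

Let $M_{n,r}$ be the maximum of $\kappa(S_1)+\dots+\kappa(S_r)$ over $r$ disjoint nonempty sets of subjects, with $M_{n,0}=0$.

**Theorem 1** *Suppose that Assumptions 1 and 2 hold and that $P(\rho_1>r)>0$ for every $r$. With probability one, the following holds for all sequences $t_n\ge0$ and all minimizers $\widehat{\mathcal C}_n$ of $L_{t_n}$. Every subsequence has a further subsequence along which, for some $J\in\{1,\dots,K\}$, $\widehat{\mathcal C}_n$ converges to a $J$-means rule and*
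$$R_J-t_nM_{n,K-J}\le\min_{1\le l\le K}\{R_l-t_nM_{n,K-l}\}+o(1). \tag{2}$$

The exceptional event does not depend on $t_n$. Thus no method of tuning, including cross-validated stability, produces a compromise.

Formula (2) describes what the penalty does instead. Suppose that $M_{n,r}\sim rM_{n,1}$, as happens for the family index with geometric family sizes, and that $t_nM_{n,1}\to\beta<\infty$. Then $J$ minimizes $R_l+\beta l$ over $l\le K$. The kinship penalty has become a penalty on the number of clusters, as in the DP-means criterion of Kulis and Jordan (2012).

### 3.2 Bounded kinship density

**Theorem 2** *Suppose that Assumptions 1 and 2 hold and that $\rho_1\le r$ almost surely. Let $t_n\to t$, where $0<t<(R_{K-1}-R_K)/(Kr)$, and let $\widehat{\mathcal C}_n$ minimize $L_{t_n}$. With probability one, every subsequence has a further subsequence with the following properties.*

*(a) The cluster proportions, the cluster means and the values $\kappa(\widehat C_k)$ converge to limits $\pi_k$, $\mu_k$ and $\kappa_k$. All $\pi_k$ are positive and the $\mu_k$ are distinct.*

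*(b) $\widehat{\mathcal C}_n$ converges to the rule that labels a family by minimizing*
$$H(z)=\sum_j\Big(\|\mathbf y_{1j}-\mu_{z_j}\|^2+\frac{t\kappa_{z_j}}{\pi_{z_j}}\Big)-t\sum_{j,j'}\frac{(F_1)_{jj'}\,I\{z_j=z_{j'}\}}{\pi_{z_j}}. \tag{3}$$

*(c) This rule is a compromise.*

Together, Theorems 1 and 2 show that some choice of tuning parameters yields a compromise if and only if the kinship density is bounded.

## 4 Kinship density of pedigrees

For the family index, $\rho_i=n_i$. The kinship version is less transparent, because a large pedigree consists mostly of distant relatives.

In a finite pedigree, each person either has two parents or is a founder, and founders are unrelated and not inbred. The *marriage graph* has one vertex for each person and one for each couple with children. Each couple is joined to its two members and to its children. The pedigree is *loop-free* if this graph is a forest.

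Let $\mathcal P_b$ be the class of loop-free pedigrees in which nobody has more than $b$ children. Multiple marriages are allowed, and a sampled family may be any subset of a pedigree. Let $\Lambda_b$ be the supremum over $\mathcal P_b$ of the largest eigenvalue of the kinship matrix $F$. Since $\kappa(S)$ is a Rayleigh quotient, $\kappa(S)\le\Lambda_b$.

Row sums do not bound $\Lambda_b$ even for $b=1$, since each generation of a person's ancestors adds one to that person's row. For $w,\tau>0$ with $bw\tau\le2$, define
$$\Phi_b(w,\tau)=\frac{2\tau}{2+\tau}-\frac{b\tau}{4-bw\tau},\qquad \Psi_b(w,\tau)=\Big(\frac12+\frac{w}{2-(b-1)w\tau}\Big)^{-1}-\frac1w.$$

**Theorem 3** *For $b=1,2,3$,*
$$\frac1{\Lambda_b}=\sup_{w,\tau>0,\ bw\tau\le2}\ \min\{\Phi_b(w,\tau),\Psi_b(w,\tau)\}. \tag{4}$$
*In particular, $\Lambda_1\le6$, $\Lambda_2\le16$ and $\Lambda_3\le78$.*

Numerical evaluation of (4) gives approximately 5.83, 15.9 and 77.7. The theorem also has a meaning outside clustering, because $F$ is the correlation matrix of additive genetic values. In $\mathcal P_3$, every weighted sum of these values has at most 78 times the variance it would have for unrelated people.

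Now let $\kappa_b^*(s)$ be the supremum of $\kappa(S)$ over sets of at most $s$ people in pedigrees from $\mathcal P_b$. The pedigree itself may be arbitrarily large.

**Theorem 4** *For $s\ge2$, with constants depending only on $b$,*
$$\kappa_4^*(s)\asymp\log s,\qquad \kappa_b^*(s)\asymp s^{1-\log_b4}\quad(b\ge5).$$

*Remark 2:* Loops lower the threshold to two children, even without inbreeding. Label each of the generations $0,\dots,G$ by $\{0,1\}^G$. In generation $m-1$, marry the pairs whose labels differ only in coordinate $m$, and give each couple two children with the same two labels. All ancestors of a person in generation $m-1$ share that person's $m$th coordinate, so spouses are unrelated. The sum of the genetic values in a generation is the previous sum plus $2^G$ uncorrelated Mendelian terms of variance 1/2. The last generation therefore has $\kappa=1+G/2$.

## 5 Application to family study designs

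Consider a study in which a family consists of a founder couple and its recruited descendants over $G$ generations. Spouses are unrelated founders, and the numbers of children recruited from the couples are independent copies of a variable $\xi$ with $P(\xi\ge1)>0$. Let $G$ be independent of these numbers and have unbounded support, and suppose that Assumptions 1 and 2 hold.

**Corollary 1** *In this design, the kinship version of (1) can be tuned to give a compromise if and only if $P(\xi\ge4)=0$. The family index version never can.*

Indeed, if $P(\xi\ge4)=0$, then Theorem 2 applies with $r=78$. If $P(\xi=b)>0$ for some $b\ge4$, then complete $b$-ary pedigrees of arbitrarily large depth have positive probability. Their densities are unbounded by (A7) in the Appendix, so Theorem 1 applies. Theorem 1 also applies to the family index, since the family sizes are unbounded.

There is a simple remedy. Divide each $F_i$ by its largest eigenvalue before using (1). Then $\rho_i\le1$, and Theorem 2 applies for every distribution of families satisfying Assumptions 1 and 2.

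For the family index, this replaces the appended coordinate $(\lambda/2)^{1/2}$ by $\{\lambda/(2n_i)\}^{1/2}$. The rescaled $\kappa(C)$ is at most one, with equality exactly when $C$ is a union of families. So for a given sample with $n\ge K$, a sufficiently large $\lambda$ gives the best partition that keeps families intact. Related normalizations are the density equalization of Marin *et al.* (2019) and the bounded group penalties of Nie *et al.* (2026).

Theorem 2 also shows that the natural scale of $\lambda$ is $N$. To preserve $t$, a value tuned on $m$ of the $n$ families should be multiplied by about $n/m$ before it is applied to the full sample.

## 6 Discussion

The criterion (1) rewards a cluster for its kinship density regardless of its size. A small, tightly related group can therefore claim a cluster at a penalty too weak to affect the rest of the sample. Our results identify when such groups exist.

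The results have limits. They concern global minimizers, and a local search may stop elsewhere. The convergence in Theorem 1 may be slow when $M_{n,1}$ grows slowly, so it does not rule out a useful effect in a small study. Theorem 2 gives a sufficient range of $t$, which need not be the largest one. Finally, (4) is sharp for the eigenvalue, and we have not determined the best bound on $\kappa$ for $b=2$ or $3$.

## Appendix

For Theorems 1 and 2 we work on an event of probability one on which:

- the empirical distribution of the families converges weakly;
- $N/n$ and $n^{-1}\sum_in_i^2$ converge to their means;
- the empirical distribution of the phenotypes converges to $g$, weakly and in second moment.

On this event $\max_in_i=o(N)$ and $\sum_{a,a'}F_{aa'}=O(N)$. By uniform integrability, any $o(N)$ subjects contribute $o(N)$ to $\sum_a\|\mathbf y_a\|^2$. By the Cauchy–Schwarz inequality, any $\delta n$ families contain $O(\sqrt\delta\,N)$ subjects.

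**Lemma 1** *Let $\mathcal C_n$ be partitions whose cluster proportions converge along a subsequence, with exactly the first $J$ limits positive. Along a further subsequence, the first $J$ means converge to some $\mu$, and $R(\mu)\le\liminf V(\mathcal C_n)$. If also $\limsup V(\mathcal C_n)\le R_J$, then $\mathcal C_n$ converges to a $J$-means rule.*

*Proof.* The first $J$ means are bounded, since $\|\bar{\mathbf y}_k\|^2\le|C_k|^{-1}\sum_a\|\mathbf y_a\|^2$. Pass to a subsequence along which they converge. The other clusters have $o(N)$ members, so
$$V(\mathcal C_n)=R(\mu)+e_n+o(1),$$
where
$$e_n=\frac1N\sum_{k\le J}\sum_{a\in C_k}\Big(\|\mathbf y_a-\mu_k\|^2-\min_{l\le J}\|\mathbf y_a-\mu_l\|^2\Big)\ge0.$$
This proves the first claim.

The second is trivial for $J=1$. For $J\ge2$, its hypothesis gives $R(\mu)=R_J$ and $e_n\to0$. The centers are distinct because $R_J<R_{J-1}$. Let $E_\epsilon$ be the closed set on which the two smallest squared distances to the centers differ by at most $\epsilon$. Outside $E_\epsilon$, at most $Ne_n/\epsilon+o(N)$ subjects are not assigned to their nearest center. The upper limit of the fraction of subjects in $E_\epsilon$ is at most $g(E_\epsilon)$. This tends to zero with $\epsilon$, since $g$ has a density. ■

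**Proof of Theorem 1.** Almost surely, infinitely many $\rho_i$ exceed each integer, and we restrict to this event as well. Each of the $r$ sets attaining $M_{n,r}$ can be chosen inside a single family. We can then add the densest subset of any family that they do not meet. Hence, for each $r$,
$$M_{n,r+1}-M_{n,r}\to\infty. \tag{A1}$$

For $l\le K$, form a competing partition as follows. Take as clusters the $K-l$ sets attaining $M_{n,K-l}$, which have $o(N)$ members, and divide the other subjects by an $l$-means rule. Every cell of that rule has positive $g$-mass, so all $K$ clusters are nonempty for large $n$. Therefore
$$L_{t_n}(\widehat{\mathcal C}_n)\le R_l-t_nM_{n,K-l}+o(1),$$
where the $o(1)$ term does not involve $t_n$.

Pass to a subsequence as in Lemma 1, renumbering the clusters if necessary, along which $t_n$ also converges in $[0,\infty]$. Since the entries of $F$ are nonnegative,
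$$\sum_{k\le J}\kappa(\widehat C_k)\le\frac{\sum_{a,a'}F_{aa'}}{\min_{k\le J}|\widehat C_k|}\le B$$
for a constant $B$. The remaining clusters contribute at most $M_{n,K-J}$. Thus, for every $l\le K$,
$$V(\widehat{\mathcal C}_n)-t_nM_{n,K-J}\le R_l-t_nM_{n,K-l}+Bt_n+o(1). \tag{A2}$$

If $J=1$, the partitions converge to the constant rule. If $J\ge2$, then (A2) with $l=1$ gives
$$t_n(M_{n,K-1}-M_{n,K-J}-B)\le R_1+o(1),$$
so $t_n\to0$ by (A1). Now (A2) with $l=J$ gives $\limsup V(\widehat{\mathcal C}_n)\le R_J$, and Lemma 1 gives the convergence.

When $t_n\to0$, (2) follows from (A2) and $\liminf V(\widehat{\mathcal C}_n)\ge R_J$. Otherwise $J=1$, and by (A1) the minimum in (2) is attained at $l=1$ for large $n$. ■

**Proof of Theorem 2.** (a) Since $0\le\kappa\le r$, comparison with a $K$-means rule gives
$$\limsup V(\widehat{\mathcal C}_n)\le R_K+tKr<R_{K-1}.$$
Along a subsequence as in Lemma 1, $R(\mu)<R_{K-1}$. Hence $J=K$ and the centers are distinct. The bounded numbers $\kappa(\widehat C_k)$ converge along a further subsequence.

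(b) For a partition, write $u_k=|C_k|/N$, $\mathbf s_k=N^{-1}\sum_{a\in C_k}\mathbf y_a$ and $q_k=N^{-1}\sum_{a,a'\in C_k}F_{aa'}$. Then
$$L_t=\frac1N\sum_a\|\mathbf y_a\|^2-\sum_k\frac{\|\mathbf s_k\|^2+tq_k}{u_k}.$$
At the limit point $(\pi_k,\pi_k\mu_k,\pi_k\kappa_k)$, the derivatives with respect to $u_k$, $\mathbf s_k$ and $q_k$ are
$$\|\mu_k\|^2+t\kappa_k/\pi_k,\qquad-2\mu_k,\qquad-t/\pi_k.$$

Fix $B$, and consider a family whose size and phenotype norms are less than $B$. Changing its fitted labels $\hat z$ to $z$ changes these arguments by $O(1/N)$. By Taylor's theorem, it changes $NL_{t_n}$ by $H(z)-H(\hat z)+o(1)$, uniformly over such families. Optimality gives $H(\hat z)\le\min H+o(1)$.

Let $\gamma$ be the gap in $H$ between the best and second-best labelings of a family. It is a continuous function of the family. For $z\ne z'$, the difference $H(z)-H(z')$ is a nonconstant affine function of $Y_1$, because the centers are distinct. Thus $\gamma>0$ almost surely, and minimizing $H$ defines a rule.

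For large $n$, every family bounded as above and having $\gamma>\epsilon$ follows this rule. The other families lie in a closed set whose probability tends to zero as $B\to\infty$ and $\epsilon\to0$. By weak convergence, they account for an arbitrarily small fraction of families, and hence of subjects.

(c) If a label had probability zero, the rule would give it to a vanishing fraction of subjects. This contradicts (a) and (b).

Next fix $(n_1,F_1)$ with a positive off-diagonal entry, say $(F_1)_{12}>0$. The terms of (3) not involving phenotypes have a total that is bounded in absolute value by some $A$. Let $\mu_k$ and $\mu_l$ be distinct vertices of the convex hull of the centers. The open set
$$O_k=\{\mathbf y:\|\mathbf y-\mu_m\|^2-\|\mathbf y-\mu_k\|^2>2A\text{ for all }m\ne k\}$$
is nonempty, since it contains all distant points in a direction that exposes $\mu_k$. Any member with phenotype in $O_k$ receives label $k$. The same holds for $O_l$. By Assumption 2, members 1 and 2 are separated with positive probability.

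Now place all members except the first in $O_k$. The label of member 1 minimizes $\|\mathbf y_{11}-\mu_m\|^2+c_m$ over $m$, where
$$c_m=\frac t{\pi_m}\Big(\kappa_m-(F_1)_{11}-2\sum_{j\ne1}(F_1)_{1j}I\{z_j=m\}\Big).$$
Let $\phi(\mathbf y_{11})$ be this cost at $m=k$ minus its minimum over $m\ne k$. The function $\phi$ is continuous, negative on $O_k$ and positive on $O_l$. Moving member 2 to $O_l$ raises $c_k$ by $\delta=2t(F_1)_{12}/\pi_k$ and raises no other $c_m$.

So if $\mathbf y_{11}$ lies in the nonempty open set $U=\{-\delta<\phi<0\}$, member 1 has label $k$ in the first configuration and a different label in the second. If $z_1=\psi(\mathbf y_{11})$ held almost surely given $(n_1,F_1)$, Assumption 2 would force both $\psi=k$ and $\psi\ne k$ almost everywhere on $U$. This is impossible. Since such $(n_1,F_1)$ have positive probability, the rule is a compromise. ■

**Proof of Theorem 3.** We eliminate one nuclear family at a time, in the spirit of Elston and Stewart (1971). A loop-free pedigree has no inbreeding, so the formula of Henderson (1976) reads
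$$x^TF^{-1}x=Q(x)=\sum_{a\text{ founder}}x_a^2+\sum_{\text{couples }e}Q_e,\qquad Q_e=2\sum_{a\text{ child of }e}(x_a-\bar x_e)^2,$$
where $\bar x_e$ is the average of $x$ over the two parents. We repeatedly use the identity
$$\min_x\{\alpha x^2+\beta(x-y)^2\}=\frac{\alpha\beta}{\alpha+\beta}\,y^2\qquad(\alpha+\beta>0). \tag{A3}$$

*Upper bound.* Take $w,\tau>0$ with $bw\tau\le2$ and $\theta=\min\{\Phi_b,\Psi_b\}>0$. We show that $Q(x)\ge\theta\|x\|^2$. Put
$$\sigma=\frac{2\tau}{2+\tau},\qquad\eta=\frac{b\tau}{4-bw\tau},\qquad\frac1\nu=\frac12+\frac w{2-(b-1)w\tau}.$$
Then $\sigma-\eta\ge\theta$, $\nu-1/w\ge\theta$ and $\eta\le b\tau/2\le1/w$. Also $w>1/\nu\ge(1+w)/2$, so $w>1$ and $\nu<1$.

For $1\le c\le b$, set $A_c=1/w-(b-c)\eta/b$. The two bounds on $\eta$ give
$$A_c\ge\frac c{bw},\qquad2A_c-(c-1)\tau\ge\frac2w-(b-1)\tau>0. \tag{A4}$$
Moreover, (A3) gives
$$2(x-\bar x)^2-\sigma x^2\ge-\tau\bar x^2. \tag{A5}$$

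Root each component of the marriage graph at a person. The *gate* of a couple is its neighbor nearest the root. Consider a couple $e$ with $c$ children, and call the parents 1 and 2.

If the gate is parent 1, then (A5), (A4) and (A3) give
$$Q_e-\sigma\sum_{\text{children}}x_a^2+A_cx_2^2\ \ge\ \frac cb\Big\{\frac{x_2^2}w-\frac{b\tau}4(x_1+x_2)^2\Big\}\ \ge\ -\frac{c\eta}b\,x_1^2.$$
If the gate is a child $o$, we also use $x_1^2+x_2^2\ge2\bar x_e^2$ and obtain
$$Q_e-\sigma\sum_{\text{children }a\ne o}x_a^2+A_c(x_1^2+x_2^2)\ \ge\ 2(x_o-\bar x_e)^2+\Big\{\frac2w-(b-1)\tau\Big\}\bar x_e^2\ \ge\ \nu x_o^2.$$
Summing over couples and adding the founder terms gives $Q(x)\ge\sum_a\omega_ax_a^2$. We bound the coefficient $\omega_a$ in three cases.

- The path from $a$ to the root first visits the couple of $a$'s parents. Then $a$ is the gate of all its own marriages, so $\omega_a\ge\sigma-\eta\ge\theta$.
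- The path first visits a marriage of $a$ with $c$ children. Then $a$ is a founder or the gate of its parents' couple, which contributes at least $\nu$. It is also the gate of its other marriages, which have at most $b-c$ children in total. So $\omega_a\ge\nu-A_c-(b-c)\eta/b=\nu-1/w\ge\theta$.
- The person $a$ is a root. Then $\omega_a\ge\nu-\eta\ge\nu-1/w\ge\theta$.

Thus $\Lambda_b\le1/\theta$. The following choices give the three stated bounds.

| $b$ | $w$ | $\tau$ | $\Phi_b$ | $\Psi_b$ |
|---|---|---|---|---|
| 1 | 2 | 1/3 | 13/70 | 1/6 |
| 2 | 8/5 | 1/5 | 29/462 | 31/488 |
| 3 | 6/5 | 1/10 | 1/78 | 1/78 |

*Sharpness.* Let $0<\theta<1/\Lambda_b$. Then $Q(x)-\theta\|x\|^2$ is positive definite on every pedigree in $\mathcal P_b$. We construct rooted pedigrees $U_m,D_m\in\mathcal P_b$, where the root of $U_m$ is childless and the root of $D_m$ is a founder. Let $U_0$ and $D_0$ be single persons, and use disjoint copies throughout.

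- To form $U_{m+1}$, marry the roots of two copies of $U_m$. Their children are a new root and the roots of $b-1$ copies of $D_m$.
- To form $D_{m+1}$, marry a new root to the root of a copy of $U_m$. Their children are the roots of $b$ copies of $D_m$.

Let $1/w_m$ and $1-\sigma_m$ be the minima of $Q(x)-\theta\|x\|^2$ on $U_m$ and $D_m$, respectively, subject to $x=1$ at the root. Both minima are positive. Put $\tau_m=2\sigma_m/(2-\sigma_m)$, so that $\tau_m<2$.

When the root of $D_m$ becomes a child of a couple $e$, its founder term $x^2$ is replaced by $2(x-\bar x_e)^2$. By (A3), minimizing over that copy then leaves $-\tau_m\bar x_e^2$.

Consider the pedigree in which the roots of two copies of $U_m$ are the parents of the roots of $b$ copies of $D_m$. Give both parents the value one. Positive definiteness yields $2/w_m-b\tau_m>0$, that is, $bw_m\tau_m<2$. We may therefore apply (A3) to $D_{m+1}$ and $U_{m+1}$, which gives
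$$\sigma_{m+1}=\theta+\frac{b\tau_m}{4-bw_m\tau_m},\qquad\frac1{w_{m+1}}=\Big(\frac12+\frac{w_m}{2-(b-1)w_m\tau_m}\Big)^{-1}-\theta. \tag{A6}$$

Here $\sigma_0=\theta$ and $w_0=1/(1-\theta)>1$, so $\sigma_1>\sigma_0$ and $w_1>w_0$. The recursion for $(w_m,\tau_m)$ is increasing in both arguments, so both sequences increase. They are bounded, because $\theta\le\tau_m<2$ and $w_m<2/(b\theta)$. Their limit satisfies $bw\tau\le2$ and, by (A6), $\Phi_b(w,\tau)=\Psi_b(w,\tau)=\theta$. Letting $\theta\uparrow1/\Lambda_b$ proves (4). ■

**Proof of Theorem 4.** *Lower bound.* Start from one couple, and for $G$ generations let every couple have $b$ children, each marrying an unrelated founder. Let $S$ be the $b^G$ descendants in the last generation. For $1\le h\le G$, each member of $S$ has $(b-1)b^{h-1}$ relatives in $S$ whose nearest common ancestral couple is $h$ generations back. The corresponding entry of $F$ is $2\cdot4^{-h}$. Hence
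$$\kappa(S)=1+2\Big(1-\frac1b\Big)\sum_{h=1}^G\Big(\frac b4\Big)^h. \tag{A7}$$
Taking $G=\lfloor\log_bs\rfloor$ gives both lower bounds.

*Upper bound.* Call a step in the marriage graph ascending if it goes from a child to its parents' couple or from a couple to a parent. Call the reverse steps descending. In a loop-free pedigree, the path rule of Wright (1922) takes a simple form. If the path from $a$ to $a'$ has length $d$ and first ascends and then descends, either part possibly being empty, then $F_{aa'}=2^{-d/2}$. In all other cases $F_{aa'}=0$.

From any vertex, at most $b^{(i+1)/2}$ persons are reached by $i$ descending steps. At most $2^{(j+1)/2}$ vertices are reached by $j$ ascending steps.

Root each component arbitrarily, and let $|S|\le s$. For a related pair $(a,a')$ in $S$, let $u$ be the vertex where the ascent ends, and let $v$ be the vertex of the path nearest the root. At the cost of a factor two, we count only pairs for which $v$ lies between $a$ and $u$, endpoints included. Say that such a pair has type $(i,j,h)$ if the segments from $a$ to $v$, from $v$ to $u$, and from $u$ to $a'$ have lengths $i$, $j$ and $h$.

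We count the pairs of a given type in two ways.

- Given $a'$, the vertex $v$ is determined, as it lies $j+h$ steps toward the root. There are then at most $b^{(i+1)/2}$ choices of $a$.
- Given $a$, the vertex $v$ is again determined. There are then at most $2^{(j+1)/2}b^{(h+1)/2}$ choices of $u$ and $a'$.

There are also at most $s|S|$ pairs in all. Consequently,
$$\kappa(S)\le2\sqrt{2b}\sum_{i,j,h\ge0}2^{-(i+j+h)/2}\min\{b^{i/2},\,2^{j/2}b^{h/2},\,s\}. \tag{A8}$$

Write the minimum as $\int_0^sI\{b^{i/2}>x\}\,I\{2^{j/2}b^{h/2}>x\}\,dx$. Put $\alpha=\log_b2\le1/2$ and $f(x)=\min\{1,x^{-\alpha}\}$. Summing a geometric series gives
$$\sum_i2^{-i/2}I\{b^{i/2}>x\}\le4f(x).$$
Applying the same bound to the sum over $h$ gives
$$\sum_{j,h}2^{-(j+h)/2}I\{2^{j/2}b^{h/2}>x\}\le4\sum_j2^{-j/2}f(2^{-j/2}x)\le4f(x)\sum_j2^{-j(1-\alpha)/2}.$$
The last series converges. By (A8), $\kappa(S)$ is at most a constant times $\int_0^s\min\{1,x^{-2\alpha}\}\,dx$. Since $2\alpha=\log_b4$, this integral equals $1+\log s$ for $b=4$ and is $O(s^{1-\log_b4})$ for $b\ge5$. ■
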